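\documentclass[10pt, journal, onecolumn, twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{condi}{Condition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\Pe}{P_{\rm e}}

\begin{document}
\title{Error Probability of Bayesian Classification with Training Sequences: Counterexamples and Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two parametric sources with unknown parameters, each observed through a training sequence of length $\alpha n$, and a test sequence of length $n$ to be attributed to one of them. Saito and Matsushima stated that the conditional error probability $\Pe$ of the Bayes rule satisfies $nC+O(1)\le-\ln\Pe\le nC+\frac12\ln n+O(1)$ almost surely, where $C$ is the Chernoff information. This statement cannot be proved at full strength, because both inequalities are false. The lower bound fails by a term linear in $n$, even in their numerical example. We give elementary proofs of corrected results for finite alphabets: i) two-sided bounds at every blocklength, which identify the true exponent; ii) the original upper bound, under a nondegeneracy assumption; iii) the upper bound under the original hypotheses, with an extra term $O(\ln\ln n)$ whose order cannot be reduced.
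\end{abstract}

\section{Introduction}
\subsection{Problem Setup}
Let ${\cal A}$ be an alphabet of $k<\infty$ symbols. Two families of distributions on ${\cal A}$ are given, $\{P_\theta:\theta\in\Theta\subset\mathbb{R}^{d_1}\}$ and $\{P_\xi:\xi\in\Xi\subset\mathbb{R}^{d_2}\}$. The sources are $P_1:=P_{\theta^*}$ and $P_2:=P_{\xi^*}$, where $\theta^*$ and $\xi^*$ are unknown interior points. The training sequences ${\bm y}_1$ and ${\bm y}_2$ are the first $N=\alpha n$ symbols of independent i.i.d.\ processes with marginals $P_1$ and $P_2$, where $\alpha>0$ is fixed. The task is the following:

{\it From ${\cal D}:=\{{\bm y}_1,{\bm y}_2\}$, decide which source emitted a test sequence ${\bm x}\in{\cal A}^n$.}

\subsection{Related Work}
Gutman \cite{Gutman} and Zhou, Tan, and Motani \cite{ZTM} studied this task under Neyman--Pearson criteria. The Bayesian formulation used here is that of Merhav and Ziv \cite{MZ}, who analyzed it to first order by the method of types. Saito and Matsushima \cite{SM} sought finer terms by combining the Clarke--Barron expansion of the Bayes codeword length \cite{CB} with the refined Chernoff bound of Zhou and Li \cite{ZL}.

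Our two-sided bounds return to the method of types. We claim no novelty for that method or for the first-order analysis of the unrestricted model. Other borrowed ideas are credited where they are used.

\subsection{Contribution}
The main result of \cite{SM} consists of a lower bound (Theorem 1 there) and an upper bound (Theorem 2 there) on $-\ln\Pe$. {\it We do not prove these theorems as stated: we give a counterexample to each.} We prove the following in their place.

First, Theorem \ref{Finite} gives two-sided bounds in which $C$ is replaced by an exponent computed from ${\cal D}$. The gap is $o(n)$ for arbitrary priors and $O(\ln n)$ for globally regular models. Theorem \ref{Limit} finds the almost sure limit of this exponent. Second, Corollary \ref{Strict} shows that the limit is smaller than $C$ unless two explicit vectors both vanish. Outside this degenerate case, the upper bound of \cite{SM} holds and its lower bound fails. Third, Theorem \ref{Upper} repairs the upper bound without excluding the degenerate case.

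The proofs use neither the Clarke--Barron expansion nor the theorem of \cite{ZL}. We do not treat infinite alphabets, which \cite{SM} mentions without a separate proof.

\subsection{Organization}
Section \ref{Formulation} defines $\Pe$ and recalls the claims of \cite{SM}. Section \ref{Pre} states the property of the Bayes code that we need. Section \ref{Main} contains the corrected bounds, and Section \ref{Example} contains the counterexamples. Two lemmas are proved in the appendices.

\section{Formulation of the Test and the Claimed Bounds}\label{Formulation}
Let $H_i$ be the hypothesis that ${\bm x}$ and ${\bm y}_i$ have the same source, and let $\pi_i>0$ be its prior probability. The parameters have independent prior densities $\mu(\theta)$ and $\nu(\xi)$. For a distribution $Q$ and a sequence ${\bm s}$, write $Q({\bm s}):=\prod_jQ(s_j)$, and put
\begin{align*}
B_1({\bm s}):=\int_\Theta P_\theta({\bm s})\mu(\theta)d\theta,\qquad
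B_2({\bm s}):=\int_\Xi P_\xi({\bm s})\nu(\xi)d\xi .
\end{align*}
With $\circ$ denoting concatenation, the predictive distributions and the conditional error probability of the Bayes rule $\Lambda^*$ are
\begin{align}
P({\bm x}|{\bm y}_i,H_i)=\frac{B_i({\bm x}\circ{\bm y}_i)}{B_i({\bm y}_i)},\qquad
\Pe:=P_{\Lambda^*}(e|{\cal D})=\sum_{{\bm x}\in{\cal A}^n}\min_{i=1,2}\pi_iP({\bm x}|{\bm y}_i,H_i).\label{Pe}
\end{align}
For $0<\lambda<1$ let $\psi(\lambda):=\ln\sum_aP_1(a)^\lambda P_2(a)^{1-\lambda}$. The Chernoff information is $C:=-\inf_\lambda\psi(\lambda)$. We write $H$ for entropy and $D$ for relative entropy. The letter $K$ denotes positive constants, which may change from line to line.

On a finite alphabet the moment assumptions of \cite{SM} are automatic, and its Condition 1 reads as follows.
\begin{condi}\label{C1}
The first model has the following properties, and the second model has their analogues.
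\begin{itemize}
\item[1)] Each $P_\theta(a)$ is twice continuously differentiable at $\theta^*$.
\item[2)] At $\theta^*$, the Hessian of $D(P_1\|P_\theta)$ is positive definite, and $\mu$ is continuous and positive.
\item[3)] For each open $V\ni\theta^*$ and each $\delta>0$, the posterior satisfies $\mathbb{P}[\mu(\Theta\setminus V|{\bm y}_1)>\delta]=o(1/\ln N)$.
\end{itemize}
\end{condi}

Under Condition \ref{C1}, \cite[Theorems 1 and 2]{SM} assert that almost surely
\begin{align}
-\ln\Pe&\ge nC+\frac{\min_id_i}{2}\ln\Big(1+\frac1\alpha\Big)-\ln\max_i\pi_i+o(1),\label{SML}\\
-\ln\Pe&\le nC+\frac12\ln\frac{4n}{c^2}+\frac{\max_id_i}{2}\ln\Big(1+\frac1\alpha\Big)-\ln\min_i\pi_i+o(1).\label{SMU}
\end{align}
The value of the constant $c>0$ will not matter. Its definition \cite[Appendix C]{SM} presupposes the next condition, in which $\varphi_\lambda(a):=P_1(a)^\lambda P_2(a)^{1-\lambda}e^{-\psi(\lambda)}$.
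\begin{condi}\label{C2}
The function $\psi$ is finite and attains its minimum at some $\lambda^*\in(0,1)$. Moreover, $Z(a):=\ln(P_1(a)/P_2(a))$ has variance $\sigma^2>0$ under $\varphi:=\varphi_{\lambda^*}$.
\end{condi}

Under this condition, $\mathbb{E}_\varphi Z=\psi'(\lambda^*)=0$ and $\psi''(\lambda^*)=\sigma^2$.

\begin{rem}
Both proofs in \cite{SM} rest on its equations (30) and (31), namely
$P({\bm x}|{\bm y}_i,H_i)=P_i({\bm x})(1+1/\alpha)^{-d_i/2}e^{o(1)}$, used uniformly in ${\bm x}$. Summing over ${\bm x}$ would give $1=(1+1/\alpha)^{-d_i/2}$, which is impossible. The derivation assumes that the maximum likelihood estimate from ${\bm x}\circ{\bm y}_1$ tends to $\theta^*$. However, errors come from atypical ${\bm x}$, and these can move the estimate by a constant.
\end{rem}

\section{Preliminary: Regret of the Bayes Code}\label{Pre}
The Bayes code for model $i$ has codeword length $-\ln B_i({\bm s})$. We need an estimate of this length that is valid for {\it every} sequence. Let $w_1$ be the law of $P_\theta$ under $\mu$, and let $w_2$ be the law of $P_\xi$ under $\nu$. The support ${\cal M}_i$ of $w_i$ is a compact subset of the probability simplex. Put $L_i({\bm s}):=\max_{Q\in{\cal M}_i}Q({\bm s})$. The worst-case regret $r_i(m)$ is the least number such that
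\begin{align}
e^{-r_i(m)}L_i({\bm s})\le B_i({\bm s})\le L_i({\bm s})\qquad\text{for all }{\bm s}\in{\cal A}^m.\label{Regret}
\end{align}

\begin{lem}\label{LemRegret}
a) For every prior, $r_i(m)$ is finite and $r_i(m)=o(m)$.

b) Suppose that $\Theta$ is bounded and convex, that $\inf_\Theta\mu>0$, and that for each $a$ either $P_\theta(a)$ is affine or $\ln P_\theta(a)$ is Lipschitz in $\theta$. Then $r_1(m)\le d_1\ln m+O(1)$. The same holds for the second model.
\end{lem}

The proof is in Appendix \ref{AppA}.

\section{Upper and Lower Bounds of $\Pe$}\label{Main}
Let $U_i$ be the type (empirical distribution) of ${\bm y}_i$, and let ${\cal T}_n$ be the set of types of length $n$. Put $\delta_i:=\min_{Q\in{\cal M}_i}D(U_i\|Q)$ and
\begin{align}
G_i(T):=\min_{Q\in{\cal M}_i}\big[D(T\|Q)+\alpha D(U_i\|Q)\big]-\alpha\delta_i,\qquad
E_n:=\min_{T\in{\cal T}_n}\max_{i=1,2}G_i(T).\label{En}
\end{align}
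When ${\cal M}_i$ is the whole simplex, $G_i$ is the generalized Jensen--Shannon divergence of \cite{Gutman,ZTM}.

The first theorem replaces the pair (\ref{SML}), (\ref{SMU}).
\begin{theorem}\label{Finite}
For every $n$ and every ${\cal D}$ with $B_1({\bm y}_1)B_2({\bm y}_2)>0$,
\begin{align}
-\ln\Pe&\ge nE_n-k\ln(n+1)-\max_ir_i(N)-\ln\max_i\pi_i,\label{NewL}\\
-\ln\Pe&\le nE_n+k\ln(n+1)+\max_ir_i(n+N)-\ln\min_i\pi_i.\label{NewU}
\end{align}
\end{theorem}
\begin{IEEEproof}
A sequence ${\bm s}$ of length $m$ and type $T$ has $Q({\bm s})=e^{-m[H(T)+D(T\|Q)]}$. Hence, for ${\bm x}$ of type $T$, we have $L_i({\bm x}\circ{\bm y}_i)/L_i({\bm y}_i)=e^{-n[H(T)+G_i(T)]}$. By (\ref{Regret}),
\begin{align*}
e^{-r_i(n+N)}e^{-n[H(T)+G_i(T)]}\le P({\bm x}|{\bm y}_i,H_i)\le e^{r_i(N)}e^{-n[H(T)+G_i(T)]}.
\end{align*}
There are at most $(n+1)^k$ types, and the number of sequences of type $T$ lies between $(n+1)^{-k}e^{nH(T)}$ and $e^{nH(T)}$ \cite[Section 11.1]{Cover}. Summing (\ref{Pe}) over all types gives (\ref{NewL}). Keeping only a type that attains $E_n$ gives (\ref{NewU}).
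\end{IEEEproof}

Next we identify the exponent. Condition \ref{C1} implies that $P_\theta\in{\cal M}_1$ for all $\theta$ near $\theta^*$, since there $\mu$ is positive and $P_\theta$ is continuous. The same holds for $\xi$, so the following theorem applies under Condition \ref{C1}.
\begin{theorem}\label{Limit}
If $P_i\in{\cal M}_i$ for $i=1,2$, then almost surely
\begin{align}
\lim_{n\to\infty}-\frac1n\ln\Pe=E:=\min_{T,\;Q_1\in{\cal M}_1,\;Q_2\in{\cal M}_2}\ \max_{i=1,2}\big[D(T\|Q_i)+\alpha D(P_i\|Q_i)\big],\label{E}
\end{align}
where $T$ ranges over all distributions on ${\cal A}$.
\end{theorem}
\begin{IEEEproof}
Almost surely $U_i\to P_i$, and $U_i$ vanishes outside the support of $P_i$. Then $B_i({\bm y}_i)>0$ by (\ref{Regret}), and $0\le\delta_i\le D(U_i\|P_i)\to0$. By Theorem \ref{Finite} and Lemma \ref{LemRegret} a), it suffices to show that $E_n\to E$.

The triples $(T,Q_1,Q_2)$ attaining $E_n$ lie in a compact set, and $D$ is jointly lower semicontinuous. Hence $\liminf E_n\ge E$. If $E<\infty$, fix a triple attaining $E$ and choose $T_n\in{\cal T}_n$ that tend to $T$ and vanish outside its support. Then $D(T_n\|Q_i)\to D(T\|Q_i)$ and $D(U_i\|Q_i)\to D(P_i\|Q_i)$, so $\limsup E_n\le E$.
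\end{IEEEproof}

\begin{cor}\label{Strict}
Under Conditions \ref{C1} and \ref{C2}, we have $E\le C$. Suppose further that at least one of
\begin{align*}
g_1:=\mathbb{E}_{A\sim\varphi}\big[\nabla_\theta\ln P_\theta(A)|_{\theta=\theta^*}\big],\qquad
g_2:=\mathbb{E}_{A\sim\varphi}\big[\nabla_\xi\ln P_\xi(A)|_{\xi=\xi^*}\big]
\end{align*}
is nonzero. Then $E<C$. Consequently, almost surely (\ref{SMU}) holds and (\ref{SML}) fails.
\end{cor}
\begin{IEEEproof}
Direct substitution gives
\begin{align*}
D(\varphi_\lambda\|P_1)=(\lambda-1)\psi'(\lambda)-\psi(\lambda),\qquad D(\varphi_\lambda\|P_2)=\lambda\psi'(\lambda)-\psi(\lambda).
\end{align*}
Both equal $C$ at $\lambda^*$, so the triple $(\varphi,P_1,P_2)$ shows that $E\le C$.

Let $g_1\ne0$; the other case is symmetric. At $\theta^*$, the function $D(\varphi\|P_\theta)+\alpha D(P_1\|P_\theta)$ has value $C$ and gradient $-g_1$, because its second term is minimal there. It is therefore less than $C$ at some nearby $\theta$. The derivative of $D(\varphi_\lambda\|P_2)$ at $\lambda^*$ is $\lambda^*\sigma^2>0$. Thus, for $\lambda$ slightly below $\lambda^*$, the triple $(\varphi_\lambda,P_\theta,P_2)$ makes both terms of the maximum in (\ref{E}) less than $C$.
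\end{IEEEproof}

\begin{rem}
For the Bernoulli model, and more generally the full multinomial model, $g_1$ is never zero. Indeed, with parameters $P_\theta(a)$, $a\ne a_0$, its coordinates are $\varphi(a)/P_1(a)-\varphi(a_0)/P_1(a_0)$. They all vanish only if $\varphi=P_1$, whereas $D(\varphi\|P_1)=C>0$.
\end{rem}

Finally, we drop the assumption on $g_1$ and $g_2$. The next lemma, proved in Appendix \ref{AppB}, is a valid one-sided substitute for equations (30) and (31) of \cite{SM}.
\begin{lem}\label{LemOneSided}
Under Condition \ref{C1} there is a constant $K$ such that, almost surely for all large $n$,
\begin{align*}
P({\bm x}|{\bm y}_i,H_i)\ge(\ln n)^{-K}P_i({\bm x})\qquad\text{for all }{\bm x}\in{\cal A}^n\text{ and }i=1,2.
\end{align*}
\end{lem}

\begin{theorem}\label{Upper}
Under Conditions \ref{C1} and \ref{C2}, almost surely
\begin{align*}
-\ln\Pe\le nC+\frac12\ln n+O(\ln\ln n).
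\end{align*}
\end{theorem}
\begin{IEEEproof}
We use exponential tilting, as in \cite{BR,ZL}. Let $S_n:=\sum_jZ(x_j)$. If $\varphi({\bm x})>0$, then
$P_1({\bm x})=\varphi({\bm x})e^{-nC+(1-\lambda^*)S_n}$ and $P_2({\bm x})=\varphi({\bm x})e^{-nC-\lambda^*S_n}$. By Lemma \ref{LemOneSided}, for every $b>0$,
\begin{align*}
\Pe\ge(\min_i\pi_i)(\ln n)^{-K}e^{-nC-b}\,\mathbb{P}_\varphi[|S_n|\le b].
\end{align*}
Under $\varphi$, the variable $Z$ is bounded and centered. By the Berry--Esseen theorem, the distribution function of $S_n/(\sigma\sqrt n)$ is uniformly within $O(n^{-1/2})$ of the standard normal one. Hence, for a sufficiently large fixed $b$, the last probability is at least $n^{-1/2}$ for all large $n$.
\end{IEEEproof}

\section{Counterexamples and Numerical Calculation}\label{Example}
In this section $\alpha=2$, $\pi_1=\pi_2=1/2$, and both priors are uniform on $(0,1)$. In both examples the unknown parameter is a Bernoulli success probability. Parts 1) and 2) of Condition \ref{C1} are then immediate, and Condition \ref{C2} holds with $\lambda^*=1/2$ by symmetry.

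To check part 3), let $u\in[1/4,3/4]$ be the fraction of successes in $N$ trials. The posterior density is proportional to $e^{-ND(u\|\theta)}$, where $D$ is the binary relative entropy. Since $2(\theta-u)^2\le D(u\|\theta)\le(\theta-u)^2/(\theta(1-\theta))$, this density is at most $K\sqrt Ne^{-2N(\theta-u)^2}$. Therefore
\begin{align}
\mu\big(|\theta-u|\ge t\,\big|\,{\bm y}_1\big)\le Ke^{-2Nt^2}\qquad(t\ge0).\label{Tail}
\end{align}
Hoeffding's inequality $\mathbb{P}[|u-\theta^*|\ge t]\le2e^{-2Nt^2}$ now gives part 3) whenever $\theta^*\in(1/4,3/4)$.

\subsection{Counterexample to the Lower Bound (\ref{SML})}
Take Case 2 of \cite[Section V]{SM}: both models are Bernoulli, with $\theta^*=0.3$ and $\xi^*=0.7$. Let $u_i$ be the fraction of ones in ${\bm y}_i$. By the beta integral, the predictive probability that ${\bm x}$ contains $j$ ones is
\begin{align*}
q_i(j)=\frac{2n+1}{3n+1}\binom nj\binom{2n}{2nu_i}\bigg/\binom{3n}{2nu_i+j},
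\end{align*}
and $\Pe=\frac12\sum_j\min_iq_i(j)$. Let $h$ be the binary entropy, and put $G(t,u):=3h((t+2u)/3)-h(t)-2h(u)$. For even $n$, keep only $j=n/2$ and use $e^{mh(l/m)}/(m+1)\le\binom ml\le e^{mh(l/m)}$. This gives
\begin{align}
-\ln\Pe\le n\max_iG(\tfrac12,u_i)+\ln\big(2(n+1)(3n+1)\big).\label{Direct}
\end{align}
Almost surely, both $G(\frac12,u_i)$ tend to
\begin{align*}
3h(11/30)-\ln2-2h(3/10)\approx0.05660,\qquad\text{whereas}\qquad C=-\tfrac12\ln0.84\approx0.08718.
\end{align*}
Thus (\ref{SML}) fails almost surely. This refutation is independent of Sections \ref{Pre} and \ref{Main}.

For example, at $n=3000$ with $u_1=0.3$ and $u_2=0.7$, (\ref{Direct}) gives $-\ln\Pe<188$. The right-hand side of (\ref{SML}) without its $o(1)$ term exceeds $262$. For Case 1 of \cite{SM}, where $\theta^*=0.55$ and $\xi^*=0.45$, the two exponents are $0.00335$ and $C\approx0.00503$.

\begin{rem}
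In this example the precision sought in \cite{SM} is attained once $C$ is replaced by $E_n$: almost surely
\begin{align}
-\ln\Pe=nE_n+\tfrac12\ln n+O(1).\label{Sharp}
\end{align}
To see this, note that $G_i(t)=G(t,u_i)$ is convex, nonnegative, and zero only at $u_i$. For large $n$, the two graphs therefore cross at some $t_0\in(u_1,u_2)\subset[1/4,3/4]$, at a height $\gamma$ between $G_1(\frac12)$ and $G_2(\frac12)$. Convexity gives $\max_iG_i(t)\ge\gamma+\gamma|t-t_0|$. The $G_i$ are uniformly Lipschitz near $t_0$, so $nE_n=n\gamma+O(1)$. By Stirling's formula, $q_i(j)$ is of exact order $n^{-1/2}e^{-nG_i(j/n)}$ for $j/n\in[1/5,4/5]$, and is $O(e^{-nG_i(j/n)})$ otherwise. Summing a geometric series shows that $\Pe$ is of exact order $n^{-1/2}e^{-n\gamma}$, which proves (\ref{Sharp}).

It follows that $E=G(\frac12,0.3)$. Moreover, $\partial_uG(\frac12,u)\ne0$ at $u=0.3$ and $u=0.7$, so the variables $\sqrt n\,(G_i(\frac12)-E)$ have independent nondegenerate normal limits. Hence each of the events $n\gamma>nE+\sqrt n$ and $n\gamma<nE-\sqrt n$ has probability bounded away from zero. In particular, no deterministic replacement for $C$ makes both (\ref{SML}) and (\ref{SMU}) true.
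\end{rem}

\subsection{Counterexample to the Upper Bound (\ref{SMU})}
Let ${\cal A}=\{0,1\}^2$ and
\begin{align*}
P_\theta={\rm Ber}(0.3)\times{\rm Ber}(\theta),\qquad P_\xi={\rm Ber}(0.7)\times{\rm Ber}(\xi),\qquad\theta^*=\xi^*=\tfrac12 .
\end{align*}
Again $e^{-C}=2\sqrt{0.21}$. Now let $u_i$ be the fraction of ones among the second coordinates of ${\bm y}_i$. Split ${\bm x}$ into its first coordinates ${\bm z}$ and its second coordinates ${\bm v}$. The predictive distribution factors as $p_i({\bm z})m_i({\bm v})$, where $p_i$ is the known Bernoulli law and $m_i$ is a posterior mixture.

If ${\bm z}$ contains $j$ ones, the identity $\min\{a,b\}=\sqrt{ab}\,e^{-|\ln(a/b)|/2}$ gives
\begin{align*}
\min_ip_i({\bm z})m_i({\bm v})=0.21^{n/2}\sqrt{m_1({\bm v})m_2({\bm v})}\,(3/7)^{|j-\tau({\bm v})|}
\end{align*}
for a real number $\tau({\bm v})$ that does not depend on ${\bm z}$. Summing over ${\bm z}$ with $\binom nj\le2^n/\sqrt n$, we obtain
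\begin{align}
\Pe\le Kn^{-1/2}e^{-nC}\sum_{\bm v}\sqrt{m_1({\bm v})m_2({\bm v})}.\label{Bhat}
\end{align}

Put $t:=|u_1-u_2|/4$, and let $W_i$ be the set of ${\bm v}$ whose fraction of ones differs from $u_i$ by at least $2t$. These two sets cover $\{0,1\}^n$. By the Cauchy--Schwarz inequality, the sum in (\ref{Bhat}) is at most $\sqrt{m_1(W_1)}+\sqrt{m_2(W_2)}$. By (\ref{Tail}) and Hoeffding's inequality, $m_i(W_i)\le Ke^{-2Nt^2}+2e^{-2nt^2}$ once $u_i\in[1/4,3/4]$. Since $N=2n$, almost surely for large $n$,
\begin{align*}
-\ln\Pe\ge nC+\tfrac12\ln n+\tfrac1{32}N(u_1-u_2)^2-K.
\end{align*}
The quantity $N(u_1-u_2)$ is a sum of $N$ bounded, centered i.i.d.\ variables of variance $1/2$. The law of the iterated logarithm therefore yields
\begin{align*}
\limsup_{n\to\infty}\frac{-\ln\Pe-nC-\frac12\ln n}{\ln\ln n}\ge\frac1{32}\qquad\text{almost surely.}
\end{align*}
Thus (\ref{SMU}) fails for every value of $c$, and the order $\ln\ln n$ in Theorem \ref{Upper} is best possible.

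\appendices
\section{Proof of Lemma \ref{LemRegret}}\label{AppA}
a) We omit the index $i$. Fix $\varepsilon>0$ and let $V(Q):=\{Q':Q'(a)\ge e^{-\varepsilon}Q(a)\text{ for all }a\}$. For ${\bm s}\in{\cal A}^m$ we have $B({\bm s})\ge w(V(Q))e^{-\varepsilon m}Q({\bm s})$. It therefore suffices to prove that $\inf_{Q\in{\cal M}}w(V(Q))>0$.

Suppose instead that $w(V(Q_j))\to0$ for some $Q_j\in{\cal M}$. Passing to a subsequence, we may assume that the $Q_j$ have a common support $S$ and converge to some $Q_\infty$. The open set
\begin{align*}
W:=\{Q':Q'(a)>e^{-\varepsilon}Q_\infty(a)\text{ for all }a\in S\}
\end{align*}
contains $Q_j$ for large $j$. It thus meets the support of $w$, so $w(W)>0$. Every point of $W$ lies in $V(Q_j)$ for all large $j$. Fatou's lemma gives $\liminf w(V(Q_j))\ge w(W)$, a contradiction.

b) We use the shrinking argument of Blum and Kalai \cite{BK}. Let $m\ge2$ and $\theta\in\Theta$. The set $(1-1/m)\theta+\Theta/m$ lies in $\Theta$ and has volume $m^{-d_1}{\rm vol}(\Theta)$. Under either assumption on $P_\theta(a)$, each point $\theta'$ of this set satisfies $P_{\theta'}(a)\ge e^{-K/m}P_\theta(a)$. Hence
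\begin{align*}
B_1({\bm s})\ge(\inf\mu)\,{\rm vol}(\Theta)\,m^{-d_1}e^{-K}P_\theta({\bm s}).
\end{align*}
The claim follows because $\sup_\theta P_\theta({\bm s})\ge L_1({\bm s})$.

\section{Proof of Lemma \ref{LemOneSided}}\label{AppB}
We treat $i=1$ and write $d=d_1$. Let $S$ be the support of $P_1$; the claim is trivial for ${\bm x}\notin S^n$. For $a\in S$ and ${\bm s}\in S^m$, put
\begin{align*}
\ell_\theta(a):=\ln\frac{P_\theta(a)}{P_1(a)},\qquad
R_V({\bm s}):=\int_Ve^{\sum_j\ell_\theta(s_j)}\mu(\theta)d\theta,\qquad R:=R_\Theta .
\end{align*}
Then $P({\bm x}|{\bm y}_1,H_1)=P_1({\bm x})R({\bm x}\circ{\bm y}_1)/R({\bm y}_1)$. We bound the numerator and denominator by a crude form of Laplace's method.

{\it Numerator.} Average over the ball of radius $m^{-1/2}$ centered at $\theta^*$. The linear Taylor term of $\ell_\theta(a)$ has average zero, so $\ell_\theta(a)$ has average at least $-K/m$. For large $m$ we also have $\mu\ge\mu(\theta^*)/2$ on the ball. Jensen's inequality gives
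\begin{align}
R({\bm s})\ge m^{-d/2}/K\qquad\text{for every }{\bm s}\in S^m.\label{Num}
\end{align}

{\it Denominator.} Let $\Delta=\Delta(\theta):=D(P_1\|P_\theta)$ and $\varepsilon:=\sum_a|U_1(a)-P_1(a)|$. First suppose that $\Delta<\infty$. Since $\sum_{a\in S}P_\theta(a)\le1$, we have $\Delta\ge\sum_{a\in S}P_1(a)(e^{\ell_\theta(a)}-1-\ell_\theta(a))$. The inequality $e^x-1-x\ge\frac13\min\{x^2,|x|\}$ then gives $|\ell_\theta(a)|\le K(\sqrt\Delta+\Delta)$. For $\varepsilon\le1/(4K)$ it follows that
\begin{align*}
\Big|\sum_{a\in S}U_1(a)\ell_\theta(a)+\Delta\Big|\le K\varepsilon(\sqrt\Delta+\Delta)\le\frac\Delta2+K^2\varepsilon^2 .
\end{align*}
If $\Delta=\infty$ and $\varepsilon$ is small, then $P_\theta({\bm y}_1)=0$, because every symbol of $S$ occurs in ${\bm y}_1$. Put $F_V(t):=\int_Ve^{-t\Delta(\theta)}\mu(\theta)d\theta$. We have shown that, for small $\varepsilon$ and every measurable $V$,
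\begin{align}
e^{-KN\varepsilon^2}F_V(3N/2)\le R_V({\bm y}_1)\le e^{KN\varepsilon^2}F_V(N/2).\label{Sandwich}
\end{align}

By part 2) of Condition \ref{C1}, there is a ball $V$ about $\theta^*$ on which $\mu$ is bounded and $\Delta\ge\|\theta-\theta^*\|^2/K$. For this ball, $F_V(t)=O(t^{-d/2})$. Since $\mathbb{E}[N\varepsilon^2]\le k$, the event $N\varepsilon^2\le2k$ has probability at least $1/2$. By part 3), the event $R({\bm y}_1)\le2R_V({\bm y}_1)$ has probability tending to one. For every large $N$, some sequence lies in both events. Applying (\ref{Sandwich}) to that sequence gives the deterministic bound $F_\Theta(3N/2)\le KF_V(N/2)$. By monotonicity, $F_\Theta(t)=O(t^{-d/2})$.

Finally, the law of the iterated logarithm gives $N\varepsilon^2\le K\ln\ln N$ almost surely for large $N$. By (\ref{Sandwich}) with $V=\Theta$, we get $R({\bm y}_1)\le N^{-d/2}(\ln N)^K$. Combining this with (\ref{Num}) for $m=n+N=(1+\alpha)n$ proves the lemma.

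\end{document}
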